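\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\swc}{\mathcal R_{\rm swc}}
\newcommand{\risk}{\mathfrak R}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\osc}{\operatorname{osc}}

\title{\bf Set-Weighted Conformal Inference and the Power Limits of Structured Out-of-Distribution Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor in the evidence, how much structural knowledge can contribute to out-of-distribution testing. We introduce the set-weighted conformal (SWC) procedure. It puts weights on sets of test units, needs no mirror samples, and controls the false discovery rate in finite samples when the inliers are i.i.d.\ and the score is fixed and continuously distributed. For power, we allow any prior on sets of at most $k$ outliers among $m$ units, with conditionally independent outliers whose likelihood ratios are monotone in the score. The discoverable outliers then form a \emph{core}: the subset of the outliers that maximizes its prior inclusion probability times its likelihood ratio. With $e^bm/k$ labeled inliers and any level $\alpha\ge e^{-b/6}$, SWC misses on average $O(k/b)$ members of the core obtained when each likelihood ratio is divided by $e^b$. No rule with at most $e^{b/2}k$ rejections, even an oracle, finds on average more than $O(k/b)$ outliers outside the core obtained when each is multiplied by $e^b$. The constants are absolute. For Gaussian signals with growing mean, this locates the optimal risk curve of every such prior to within a vanishing shift of the mean. We also quantify what local sparsity weights miss, characterize how many labeled inliers are needed by rules based on conformal p-values, and show that set weighting is a complete class up to a constant factor in signal strength and a small fraction of the outliers.
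\end{abstract}

\section{Introduction}\label{sec:intro}

Out-of-distribution (OOD) testing asks which of $m$ test points do not come from the same source as a sample of labeled inliers. Conformal p-values allow a fitted score to be used for this task with finite-sample control of the false discovery rate (FDR; \citealp{BH}), as shown by \citet{MR}, \citet{Bates} and \citet{Marandon}. In applications, outliers are seldom scattered at random. They favor certain times and places, and they often occur together. A good procedure should take advantage of both tendencies.

\citet{SSZ} recently developed a conformal method for this setting. Their SCQ procedure divides each conformal p-value by a weight that reflects the \emph{local sparsity level}, the probability that the unit is an outlier. It then recalibrates against one mirror inlier per test point. They ask when and why structure increases power, and they give conditions under which informative weights do no worse than constant weights. This leaves open how much can be gained from a given structure, and whether weighting can deliver all of it.

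There are two obstacles to an answer. The first concerns power. The Bayes rule ranks units by posterior probability \citep{SunCai}, but this description does not say how many outliers it finds. For a general structure, the posterior involves exponentially many competing configurations and all of the noise. The second concerns validity. To exploit dependence between labels, the evidence for one unit must depend on the p-values of others, and the classical theory of weighting does not allow this. We address both obstacles by moving the weights from units to sets.

\subsection{A preview of the method and results}

Let $H$ be the set of outliers and $L_j$ the likelihood ratio of unit $j$. We replace the local sparsity level by the \emph{joint sparsity level} $\pi(A)$, the prior probability that every unit in $A$ is an outlier. The \emph{core} at level $b\in\mathbb R$ is
\begin{equation}\label{eq:core}
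K_b\in\operatorname*{arg\,max}_{A\subseteq H}\ \pi(A)\prod_{j\in A}\bigl(e^{-b}L_j\bigr).
\end{equation}
The inliers do not enter this definition. We show that the core nevertheless determines what can be discovered.

Our results assume i.i.d.\ inliers and a fixed score with a continuous null distribution. The power results use a working model with an arbitrary prior on sets of size at most $k$ and conditionally independent outliers with monotone likelihood ratios. The contributions are as follows.

\begin{itemize}
\item \emph{FDR control with weights on sets.} The set-weighted conformal (SWC) procedure accepts any weights that satisfy a budget inequality. It controls the FDR for every configuration of outliers and every calibration size (Theorem~\ref{thm:valid}).

\item \emph{A description of the discoverable outliers.} With $e^bm/k$ labeled inliers and level $\alpha\ge e^{-b/6}$, SWC finds $K_b$ up to an expected $O(k/b)$ units. No rule with at most $e^{b/2}k$ rejections finds more than an expected $O(k/b)$ outliers outside $K_{-b}$ (Theorem~\ref{thm:core}). Both statements survive a model error of $O(k)$ in Kullback--Leibler divergence.

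\item \emph{The role of labeled inliers.} For rules that see the test points only through conformal p-values, the same description holds for every calibration size $n$, with $L_j$ capped at $n$ (Theorem~\ref{thm:cap}).

\item \emph{Completeness of weighting.} Given any rule and any monotone signal distributions, one fixed system of set weights finds nearly every outlier that the rule finds, once the outliers' oracle p-values are divided by a constant. This holds simultaneously over all outlier sets of size at least a constant times $m/n$ on which the rule does not grossly over-reject (Theorem~\ref{thm:complete}).

\item \emph{Sharp asymptotic boundaries.} For Gaussian signals with mean $\mu\to\infty$, the core gives the optimal risk of every prior up to a vanishing shift of $\mu$ (Corollary~\ref{cor:gauss}). For a fixed number of outliers, one entropy measures what local sparsity weights miss (Theorem~\ref{thm:local}). For sparse, randomly placed clusters of bounded size, we compute the limiting risk (Theorem~\ref{thm:cluster}).
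\end{itemize}

These results have limits. Independence of the inliers is stronger than the exchangeability assumed by \citet{SSZ}. Our constants are large, so the power theory is informative when outliers are sparse and likelihood ratios are large. For general weights, SWC sums over all subsets, and we make no claim of computational efficiency.

\subsection{Related work}

\textbf{Conformal OOD Testing.} PLIS \citep{PLIS} and SCQ \citep{SSZ} use structure through pairwise exchangeability and require at least $m$ labeled inliers. Without structure, \citet{MR} identify $m/k$ as the calibration size at which conformal BH matches its oracle version. Proposition~\ref{prop:sharp}(b) below is in the spirit of their lower bound.

\textbf{Weighted Multiple Testing.} Weights on individual hypotheses are studied by \citet{GRW}, \citet{LB}, \citet{IH} and \citet{LAWS}, among others. \citet{BF} connect such weights with priors in learning theory. The last step of SWC is the e-BH procedure of \citet{WR}, and its use for derandomization follows \citet{RB}. \citet{Xu} represent every FDR procedure exactly through a family of e-values for intersection hypotheses. Our complete class is approximate, but its members are built from priors by a single explicit formula.

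\textbf{Limits of Multiple Testing.} For unstructured sparse signals, \citet{AC} and \citet{Rab} study the sum of the FDR and the false negative rate. \citet{ACR} find its sharp minimax value, which is $1-\Phi(\mu-\sqrt{2\log(m/k)})+o(1)$ for Gaussian signals. This value is the special case of Theorem~\ref{thm:local} for the uniform prior.

\textbf{Planted Structures.} The closest earlier work on our power theorem concerns sets planted in Bernoulli noise. \citet{MNSZ} give a Bayesian proof of the spread lemma of \citet{ALWZ}, and our converse builds on their planting and second moment argument. \citet{MNSSZ} and \citet{Lee} use such ideas to determine recovery thresholds; see \citet{HL} for hidden weighted graphs. The onion decomposition of \citet{Lee} is a precursor of our cores. For weakly dense planted subgraphs, they locate the thresholds to a factor $1+o(1)$, which is sharper than our result in that case. For general set families they lose a constant factor and work under the least favorable prior. We treat each given prior, allow real-valued evidence and model error, and attain the limit with a procedure whose error control does not depend on the model.

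\section{FDR Control with Weights on Sets}\label{sec:swc}

\subsection{Problem formulation}

We observe test points $X_1,\dots,X_m$, side information $\mathbf S$, and $n\ge1$ calibration inliers $X^{\rm cal}_1,\dots,X^{\rm cal}_n$. A score $s(\cdot)$ has been fitted on separate training data, and small scores indicate outliers. We condition on $\mathbf S$ and the training data throughout, so all weights and priors may depend on them. Let $H\subseteq[m]$ be the set of outliers.

\begin{assumption}\label{ass:iid}
Given $H$ and $(X_j:j\in H)$, the calibration points and the test inliers are i.i.d.\ from a distribution $P_0$, under which $s(X)$ has a continuous distribution function $F_0$.
\end{assumption}

A \emph{rule} is a set $\cR\subseteq[m]$ computed from the test points, the calibration points and independent randomization. Its error rate is
\[
\FDR(\cR)=\E\left[\frac{|\cR\setminus H|}{|\cR|\vee1}\right].
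\]
We call $U_j=F_0(s(X_j))$ the oracle p-value of unit $j$. Our procedure uses neither $P_0$ nor $U_j$.

\subsection{The SWC procedure}

A \emph{weight system} is a family of Borel functions $W_A:(0,1]^A\to[0,\infty)$, indexed by $A\subseteq[m]$. Each is nonincreasing in every coordinate, $W_\emptyset=1$, and
\begin{equation}\label{eq:budget}
\sum_{j\notin A}\int_0^1W_{A\cup\{j\}}(u_A,u_j)\,du_j\le(|A|+1)\,W_A(u_A)\qquad\text{for all }A\text{ and }u_A.
\end{equation}
Convex combinations of weight systems are weight systems. Given a weight system, a level $\alpha\in(0,1)$ and a constant $c\in(0,1)$, SWC has three steps.

\medskip
\noindent\textbf{Step 1: Calibrate the scores.} Compute the conformal p-values
\[
p_j=\frac{1+\#\{i:s(X_i^{\rm cal})\le s(X_j)\}}{n+1},\qquad j\in[m].
\]

\noindent\textbf{Step 2: Share the evidence of each set among its members.} Put
\begin{equation}\label{eq:shares}
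\omega(A)=c^{|A|}W_A(p_A),\qquad Z=\sum_{A\subseteq[m]}\omega(A),\qquad z_j=\frac1Z\sum_{A\ni j}\frac{\omega(A)}{|A|}.
\end{equation}

\noindent\textbf{Step 3: Threshold the shares.} Let $\hat r$ be the largest $r\ge1$ for which at least $r$ units have $z_j\ge2c/(\alpha r)$. Reject
\[
\swc=\{j:z_j\ge2c/(\alpha\hat r)\},
\]
and reject nothing if there is no such $r$.

\begin{remark}
Condition \eqref{eq:budget} extends the usual normalization $\sum_jw_j=m$. For such weights and nonincreasing densities $g_j$, the choice $W_A(u_A)=|A|!\prod_{j\in A}\{w_jg_j(u_j)/m\}$ satisfies \eqref{eq:budget}. Adding $j$ to a set of size $r-1$ then increases $\omega$ when $w_jg_j(p_j)>m/(cr)$, which is a weighted BH-type threshold. General set weights let this threshold depend on which units are already in the set.
\end{remark}

\begin{theorem}\label{thm:valid}
Under Assumption~\ref{ass:iid}, for every weight system and every $c\in(0,1)$, we have $\E\sum_{j\notin H}z_j\le2c$ and $\FDR(\swc)\le\alpha$.
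\end{theorem}

The theorem places no condition on the number, positions or values of the outliers. All proofs are in the Appendix.

\section{Power Limits under Arbitrary Structure}\label{sec:power}

\subsection{Working models and their weights}

Fix an integer $1\le k\le m$. A \emph{working model} $\Pi$ satisfies Assumption~\ref{ass:iid} and has two further components.
\begin{itemize}
\item The set $H$ has an arbitrary distribution $\nu$ on the subsets of $[m]$ of size at most $k$.
\item Given $H$, the outliers are independent, and $X_j$ has density $f_j(F_0(s(x)))$ with respect to $P_0$. Here $f_j$ is a nonincreasing probability density on $(0,1]$.
\end{itemize}
Thus $f_j$ is the density of $U_j$ when $j$ is an outlier. The second condition holds, for example, for independent outliers with a common law $P_1\ll P_0$ when the score ranks points by $dP_1/dP_0$.

Write
\[
L_j=f_j(U_j),\qquad L_A=\prod_{j\in A}L_j,\qquad\pi(A)=\sum_{H'\supseteq A}\nu(H'),\qquad\pi_j=\pi(\{j\}).
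\]
Define the core $K_b$ by \eqref{eq:core}, breaking ties by a fixed order on sets.

The true law $\PP$ need not equal $\Pi$. We require that it satisfy Assumption~\ref{ass:iid} with the same $P_0$, and we put $D=\operatorname{KL}(\PP\,\|\,\Pi)$. This one number accounts for errors in the prior, dependence among the outliers, and information that the score fails to capture. Cores are always computed from the working model. Expectations without a subscript are under $\PP$.

The weight system associated with $\Pi$ is
\begin{equation}\label{eq:WPi}
W_A^\Pi(u_A)=\sum_{H'\supseteq A}\nu(H')\binom{|H'|}{|A|}^{-1}\prod_{j\in A}g_j(u_j),
\end{equation}
where
\[
g_j(u)=\int_0^1v\,h_j(vu)\,dv,\qquad h_j(u)=\tfrac12f_j(u)+\tfrac n2\,\II(u\le1/n).
\]
The smoothing in $g_j$ absorbs the error of conformal p-values. Each $g_j$ is finite and nonincreasing, and $\int_0^1g_j=\int_0^1(\int_0^vh_j)\,dv\le1$. Condition \eqref{eq:budget} follows from the identity $(h-a)/\binom h{a+1}=(a+1)/\binom ha$ for $a<h$.

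\subsection{The discoverable outliers}

The following theorem is our main result.

\begin{theorem}\label{thm:core}
Let $\Pi$ be a working model. Suppose that Assumption~\ref{ass:iid} holds and $D<\infty$, and let $b>0$.
\begin{enumerate}
\item[(a)] Run SWC with $c\in[e^{-b/2},1)$ and a weight system $W\ge\lambda W^\Pi$, where $\lambda\in(0,1]$. If $n\ge e^bm/k$, then
\begin{equation}\label{eq:achieve}
\E|K_b\setminus\swc|\le\frac{26k+2D+2\log(1/\lambda)}b+12k\sqrt{c/\alpha}.
\end{equation}
\item[(b)] Let $\cR$ be any rule, possibly built with knowledge of $\PP$, and put $\tau=\PP(|\cR|>e^{b/2}k)$. Then $\tau\le\FDR(\cR)+1/b$, and
\begin{equation}\label{eq:converse}
\E|(\cR\cap H)\setminus K_{-b}|\le\frac{6k+2D}b+k\tau.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The factor $\lambda$ removes the need to select a structure. If we average the weight systems of $N$ working models based on the same score, then (a) holds for each of them with $\lambda=1/N$. A toolbox of $e^{O(k)}$ structures therefore changes only the constants. The term $k\tau$ in (b) is needed because a rule may reject everything with probability $\alpha$ and still control the FDR.
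\end{remark}

To express the theorem as a formula for power, define
\[
\psi(b)=\frac{\E|K_b|}k,\qquad\risk(\cR)=\FDR(\cR)+1-\frac{\E|\cR\cap H|}k,\qquad\risk^*=\inf_\cR\risk(\cR).
\]
When $|H|=k$, the risk $\risk$ is the FDR plus the false negative rate. The infimum includes oracle rules. It does not depend on $n$, since an oracle can simulate calibration data.

\begin{corollary}\label{cor:risk}
If $\PP=\Pi$ is a working model, then for every $b>0$,
\[
1-\psi(-b)-\frac7b\ \le\ \risk^*\ \le\ 1-\psi(b)+\frac{55}b.
\]
If $n\ge e^bm/k$, the upper bound also holds for the risk of SWC with $W=W^\Pi$, $c=e^{-b/2}$ and $\alpha=e^{-b/6}$.
\end{corollary}

We next remove the condition on $n$. Let $\bar K_b$ be the core computed with $\bar L_j=L_j\wedge n$ in place of $L_j$. Call a rule \emph{p-value based} if it depends on the test points only through $p_1,\dots,p_m$. SWC is such a rule. So is SCQ with a fixed score and the sparsity weights of \citet{SSZ}, when $n$ counts both its calibration and its mirror samples.

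\begin{theorem}\label{thm:cap}
Under the assumptions of Theorem~\ref{thm:core}, let $n\ge1$ be arbitrary.
\begin{enumerate}
\item[(a)] For $c$ and $W$ as in Theorem~\ref{thm:core}(a), inequality \eqref{eq:achieve} holds with $\bar K_b$ in place of $K_b$.
\item[(b)] Every p-value based rule satisfies $\E|(\cR\cap H)\setminus\bar K_{-b}|\le(10k+4D)/b+k\tau$.
\end{enumerate}
\end{theorem}

The next proposition shows that the order $k/b$ in \eqref{eq:converse} cannot be improved. It also shows that, for fixed $b$, the order $m/k$ of the calibration size in Theorem~\ref{thm:core}(a) cannot be reduced in general.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $b\ge1$ and $\eta>0$. There are working models $\PP=\Pi$ with arbitrarily large $k$ in which some rule has at most $k$ rejections, FDR at most $\eta$, and $\E|(\cR\cap H)\setminus K_{-b}|\ge k/(20b)$.
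\item[(b)] Let $\nu$ include each unit independently with probability $k/(2m)$, conditioned on $|H|\le k$. For every $b>0$ there is a working model $\PP=\Pi$ with this prior in which $K_b=H$ almost surely, and in which
\[
\PP(\cR\ne\emptyset)\le\alpha+\frac{nk}{2m}+e^{-k/6}
\]
for every rule that has FDR at most $\alpha$ under all laws satisfying Assumption~\ref{ass:iid}.
\end{enumerate}
\end{proposition}

\subsection{Completeness of set weighting}

The preceding results average over a prior. We now compare SWC with arbitrary rules on each fixed outlier set.

Fix $P_0$ and $s$. For $i\in[N]$, let $\cR_i$ be a rule and let $f^i=(f_1^i,\dots,f_m^i)$ be nonincreasing densities. Write $\PP_{i,H}$ for the working model with these densities and the fixed outlier set $H$. Let $\swc^+$ be the output of SWC when each outlier's oracle p-value $U_j$ is replaced by $e^{-2b}U_j$ and the inliers are unchanged. The rule $\cR_i$ is applied to the original data.

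\begin{theorem}\label{thm:complete}
Let $b>0$ and $c\in[e^{-b/2},1)$. There is a single weight system such that, for every $i\in[N]$ and every $H\subseteq[m]$ with $k=|H|\ge e^bm/n$,
\[
\E_{i,H}\bigl|(\cR_i\cap H)\setminus\swc^+\bigr|\le\frac{34k+2\log N}b+12k\sqrt{c/\alpha}+k\,\PP_{i,H}\bigl(|\cR_i|>e^{b/2}k\bigr).
\]
\end{theorem}

The rules $\cR_i$ may learn weights from the test sample, select among classifiers, or lack any error guarantee. Up to the stated errors, these devices gain at most a constant factor in signal strength over set weights fixed in advance. The weights in this theorem come from a fixed point argument and are not explicit.

\section{Asymptotic Theory}\label{sec:asym}

Throughout this section $\PP=\Pi$. In the \emph{Gaussian model}, inliers are $\mathcal N(0,1)$, outliers are $\mathcal N(\mu,1)$, and $s(x)=-x$.

\subsection{The Gaussian boundary for an arbitrary prior}

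Let $\theta(\mu)=\E|K_0|/k$ in the Gaussian model with mean $\mu$. Explicitly, $K_0$ maximizes
\[
\log\pi(A)+\sum_{j\in A}\bigl(\mu^2/2+\mu\xi_j\bigr)
\]
over $A\subseteq H$, where the $\xi_j$ are independent standard normal variables.

\begin{corollary}\label{cor:gauss}
In the Gaussian model, for every prior $\nu$ on sets of size at most $k$ and all $0<\epsilon\le1\le\mu$,
\[
1-\theta(\mu+\epsilon)-\frac{224}{\epsilon\mu}\ \le\ \risk^*\ \le\ 1-\theta(\mu-\epsilon)+\frac{224}{\epsilon\mu}.
\]
SWC, tuned as in Corollary~\ref{cor:risk} with $b=\epsilon\mu/4$, meets the upper bound if $n\ge e^bm/k$.
\end{corollary}

As $\mu\to\infty$, we may let $\epsilon\to0$ with $\epsilon\mu\to\infty$. The optimal risk curve and the curve $1-\theta$ then agree up to vanishing horizontal and vertical errors, uniformly in $m$, $k$ and $\nu$.

\subsection{When local sparsity levels suffice}

The oracle rule based on local sparsity levels rejects $j$ when $\pi_jL_j\ge e^b$. By Markov's inequality, it makes at most $ke^{-b}$ false discoveries on average. Its power is
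\[
\psi_1(b)=k^{-1}\,\E\,\#\{j\in H:\pi_jL_j\ge e^b\}.
\]
Suppose that $|H|=k$ almost surely, and put
\[
\cI=\frac1k\,\E\log\frac{\nu(H)}{\prod_{j\in H}\pi_j}.
\]
The total correlation of the $m$ labels equals $k\cI-\sum_j(1-\pi_j)\log(1-\pi_j)$. Hence $\cI$ is within $1$ of the total correlation per outlier, and $\cI\ge-1$.

\begin{theorem}\label{thm:local}
For every working model with $|H|=k$ almost surely,
\begin{equation}\label{eq:area}
\lim_{t\to\infty}\int_{-t}^t\{\psi(b)-\psi_1(b)\}\,db=\cI,
\end{equation}
and for all $b\in\mathbb R$ and $t>0$,
\begin{equation}\label{eq:levy}
\psi_1(b+t)-\frac{\cI+3}t\le\psi(b)\le\psi_1(b-t)+\frac{\cI+3}t.
\end{equation}
In the Gaussian model, if $\mu\to\infty$ and $\cI=o(\mu)$, then
\begin{equation}\label{eq:localrisk}
\risk^*=1-\frac1k\sum_{j:\pi_j>0}\pi_j\,\Phi\Bigl(\mu-\sqrt{2\log(1/\pi_j)}\Bigr)+o(1).
\end{equation}
\end{theorem}

By \eqref{eq:area}, the signed area between the core curve and the local sparsity curve depends only on the prior. When $\cI$ is bounded, local sparsity levels are optimal up to a constant factor in the evidence. This covers every prior with $\pi(A)\le\prod_{j\in A}(C\pi_j)$ for all $A$, since then $\cI\le\log C$.

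\subsection{Spatial clusters}

We close with a case in which joint sparsity levels matter. Identify $[m]$ with the $d$-dimensional discrete torus. Let $G_1,\dots,G_r$ be nonempty connected sets with $|G_i|\le\ell$ and $\sum_i|G_i|=k$. The set $H$ is the union of independent uniform translates of these shapes. We keep $d$ and $\ell$ fixed and let $m/k\to\infty$.

Let $W^{\rm cl}$ be the average of the weight systems \eqref{eq:WPi} over all such lists of shapes, taken up to translation. It uses $k$ and the signal density, but not the actual shapes. Below, SWC uses $W^{\rm cl}$, with $c$ and $\alpha$ tending to zero at suitable rates.

\begin{theorem}\label{thm:cluster}
Consider the cluster prior above.
\begin{enumerate}
\item[(a)] In the Gaussian model with $\mu\to\infty$,
\[
\risk^*=1-\sum_{i=1}^r\frac{|G_i|}k\,\Phi\Bigl(\mu\sqrt{|G_i|}-\sqrt{2\log(m/k)}\Bigr)+o(1).
\]
If $nk/m\to\infty$, SWC has risk $\risk^*+o(1)$.
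\item[(b)] Suppose instead that every shape has size $\ell$, and that the outliers have a common nonincreasing density with $\PP(L_j\ge n\mid j\in H)\to1$. If $n/(m/k)^{1/\ell}\to\infty$, SWC has risk $o(1)$. If $n/(m/k)^{1/\ell}\to0$, every p-value based rule has risk at least $1-o(1)$.
\end{enumerate}
\end{theorem}

The local sparsity level is constant in this model, so it carries no information. Clusters of size $\ell$ nevertheless lower the critical mean by a factor $\sqrt\ell$. For strong signals, they also lower the calibration size needed by p-value based rules from $m/k$ to $(m/k)^{1/\ell}$.

\begingroup
\small

\endgroup

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Technical Proofs}

\subsection{Preliminaries}

Let $V_i=F_0(s(X_i^{\rm cal}))$. These are i.i.d.\ uniform variables. Write $V_{(1)}<\dots<V_{(n)}$ for their order statistics, and set $V_{(0)}=0$ and $V_{(n+1)}=1$. Almost surely $p_j=p(U_j)$, where $p(u)=(1+\#\{i:V_i\le u\})/(n+1)$. Define
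\[
\Gamma=\max_{1\le i\le n+1}\frac{(n+1)V_{(i)}}i\ge1,\qquad\Delta=\max_{1\le i\le n}\frac i{nV_{(i)}}\ge1.
\]
Let $\cG$ be the $\sigma$-field generated by $H$, the outliers and the calibration points.

\begin{lemma}\label{lem:cal}
The set $\{u\in(0,1]:p(u)\le t\}$ has Lebesgue measure at most $\Gamma t$, and $p(u)\le2\Delta\,(u\vee n^{-1})$. Moreover, $\E\Gamma\le2$ and $\E\log\Delta\le1$.
\end{lemma}

\begin{proof}
The set $\{p(u)\le i/(n+1)\}$ has measure $V_{(i)}$, which gives the first claim. The second follows from $\#\{i:V_i\le u\}\le\Delta nu$. The inequality of \citet{Simes} for independent uniform variables states that $\PP(\Delta\ge x)\le1/x$. Hence $\E\log\Delta\le\int_0^\infty e^{-y}\,dy=1$.

The bound on $\Gamma$ is a case of an inequality of \citet{DS}, and we include the short argument. As $i$ decreases from $n+1$ to $1$, the sequence $(n+1)V_{(i)}/i-1$ is a martingale started at $0$. Its maximum is $M^*=\Gamma-1$. Its last value $M$ has mean $0$ and variance $n/(n+2)$. Doob's inequality gives $y\,\PP(M^*\ge y)\le\E[M\,\II(M^*\ge y)]$ for $y>0$. Integrating over $y$ yields $\E(M^*)^2\le2\E[MM^*]$, that is, $\E(M^*-M)^2\le\E M^2\le1$. Therefore $\E M^*=\E(M^*-M)\le1$.
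\end{proof}

We use two standard facts. First, suppose that measures $\rho_j$ on $(0,1]$ satisfy $\rho_j(0,t]\le Ct$ for all $t$. If $\phi\ge0$ is nonincreasing in each coordinate, then
\begin{equation}\label{eq:layer}
\int\phi\,\prod_{j\in A}d\rho_j\le C^{|A|}\int_{(0,1]^A}\phi(u)\,du.
\end{equation}
In one dimension, this holds because each set $\{\phi>y\}$ is an interval starting at $0$. The general case follows one coordinate at a time. Second, for a nonnegative function $Y$ of $H$, the data and the randomization, the variational formula for relative entropy gives
\begin{equation}\label{eq:entropy}
\E\log Y\le D+\log\E_\Pi Y.
\end{equation}
When $D<\infty$, almost surely $\nu(H)>0$, $|H|\le k$, and $0<L_j<\infty$ for all $j\in H$.

\begin{lemma}\label{lem:iter}
For every weight system, every $T\subseteq[m]$, every $u_T$ and every integer $v\ge0$,
\[
\sum_{B:\,|B|=v,\ B\cap T=\emptyset}\ \int W_{T\cup B}(u_T,u_B)\,du_B\le\binom{|T|+v}vW_T(u_T).
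\]
\end{lemma}

\begin{proof}
Call the left side $a_v$, so that $a_0=W_T(u_T)$. A set of size $v$ arises in $v$ ways by adding one element to a set of size $v-1$. Thus \eqref{eq:budget} gives $va_v\le(|T|+v)a_{v-1}$, and the claim follows by induction.
\end{proof}

For a function $\delta$ on the subsets of $H$, write $\osc\delta=\max\delta-\min\delta$.

\begin{lemma}\label{lem:compare}
Let $F$ and $\delta$ be real functions on the subsets of $H$, and let $t>0$. If $A$ maximizes $F$ and $A'$ maximizes $F+\delta+t|\cdot|$, then $|A|\le|A'|+(\osc\delta)/t$.
\end{lemma}

\begin{proof}
Add the inequalities $F(A)\ge F(A')$ and $F(A')+\delta(A')+t|A'|\ge F(A)+\delta(A)+t|A|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:valid}}

Given $\cG$, the p-values of the outliers are fixed. Those of the inliers are independent and satisfy $\PP(p_j\le t\mid\cG)\le\Gamma t$ by Lemma~\ref{lem:cal}.

Fix $j\notin H$ and $A\not\ni j$, and condition further on all p-values except $p_j$. As functions of $p_j$, the quantity $\omega(A\cup\{j\})$ is nonincreasing and $1/Z$ is nondecreasing. The expectation of their product is therefore at most the product of their expectations. Applying \eqref{eq:layer} to the first factor and removing the extra conditioning gives
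\[
\E\left[\frac{\omega(A\cup\{j\})}Z\,\Big|\,\cG\right]\le c\Gamma\,\E\left[\frac{c^{|A|}}Z\int_0^1W_{A\cup\{j\}}(p_A,u)\,du\,\Big|\,\cG\right].
\]
Divide by $|A|+1$, and sum over all $A$ and all $j\notin A\cup H$. By \eqref{eq:budget},
\[
\E\Bigl[\sum_{j\notin H}z_j\,\Big|\,\cG\Bigr]\le c\Gamma\,\E\Bigl[\sum_A\frac{\omega(A)}Z\,\Big|\,\cG\Bigr]=c\Gamma.
\]
Since $\E\Gamma\le2$, this proves the first claim. If $\swc$ is nonempty, then $|\swc|\ge\hat r$, and each $j\in\swc$ satisfies $1/\hat r\le\alpha z_j/(2c)$. The false discovery proportion is thus at most $\frac\alpha{2c}\sum_{j\notin H}z_j$, which proves the second claim. \qed

\medskip
In the remaining proofs, $\cR_0$ denotes a set drawn with probabilities $\omega(A)/Z$, using independent randomization. By \eqref{eq:shares} and Theorem~\ref{thm:valid}, $\FDR(\cR_0)=\E\sum_{j\notin H}z_j\le2c$. The next lemma transfers power from $\cR_0$ to SWC.

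\begin{lemma}\label{lem:derand}
Under Assumption~\ref{ass:iid}, if $|H|\le k$ almost surely, then
\[
\E|(\cR_0\cap H)\setminus\swc|\le4k\sqrt{c/\alpha}+4ck.
\]
\end{lemma}

\begin{proof}
Put $\gamma=2c/\alpha$ and fix $y>0$. Suppose that $r\ge\gamma/y$ units outside $\swc$ have $z_j\ge y$. Then they have $z_j\ge\gamma/r$, so $\hat r\ge r$ and they belong to $\swc$, a contradiction. Hence there are fewer than $\gamma/y$ such units.

If $z_j<y$, then $\PP(j\in\cR_0,\,|\cR_0|\le2k\mid H,\text{data})\le2kz_j<2ky$. Consequently,
\[
\E\bigl[|(\cR_0\cap H)\setminus\swc|\,\II(|\cR_0|\le2k)\bigr]\le\gamma/y+2k^2y.
\]
The minimum of the right side over $y$ is $4k\sqrt{c/\alpha}$. Finally, $|\cR_0|>2k$ forces a false discovery proportion above $1/2$, so this event has probability at most $4c$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:core}(a) and \ref{thm:cap}(a)}

Let $\omega^*=\max_{T\subseteq H}\omega(T)\ge1$. We show that $\cR_0\cap H$ nearly attains this maximum, and that any set which does so contains most of the core.

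\medskip
\noindent\textbf{Step 1: The inliers have little influence on $\cR_0\cap H$.} Since $Z\ge\omega^*$, for $T\subseteq H$ we have
\[
\PP(\cR_0\cap H=T\mid\cG)\le\frac1{\omega^*}\,\E\Bigl[\sum_{B\subseteq[m]\setminus H}\omega(T\cup B)\,\Big|\,\cG\Bigr]\le\frac{\omega(T)}{\omega^*}\sum_{v=0}^m\binom{|T|+v}v(c\Gamma)^v,
\]
by \eqref{eq:layer} and Lemma~\ref{lem:iter}. In particular, $\omega(\cR_0\cap H)>0$ almost surely. On the event $\mathcal E=\{c\Gamma\le1/2\}$, the last sum is at most $2^{|T|+1}$. On this event, therefore,
\[
\E\left[\frac{\omega^*}{\omega(\cR_0\cap H)}\,\Big|\,\cG\right]\le\sum_{T\subseteq H}2^{|T|+1}\le6^k.
\]
Jensen's inequality and Markov's inequality give
\begin{equation}\label{eq:nearmax}
\E\left[\II(\mathcal E)\log\frac{\omega^*}{\omega(\cR_0\cap H)}\right]\le k\log6,\qquad\PP(\mathcal E^c)\le4c.
\end{equation}

\noindent\textbf{Step 2: A substitute for supermodularity.} The function $\log\pi$ need not be supermodular. The following variable controls its failure on subsets of $H$. Let
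\[
\Xi=\sum_{T,B,J,I}\frac{(3\Gamma)^{-|T|}\,W_T(p_T)\,(k/m)^{|B|}}{\pi(T\cup B\cup J)\,\bar L_T}\cdot\frac{\pi(I\cup J)}{\pi(I)},
\]
where $\bar L_T=\prod_{j\in T}\bar L_j$, the sets $T,B,J\subseteq H$ are disjoint, and $I\subseteq T\cup B$. The term in which all four sets are empty shows that $\Xi\ge1$. We claim that
\begin{equation}\label{eq:Xi}
\E_\Pi\,\Xi\le(8e)^k.
\end{equation}

Work under $\Pi$, condition on the calibration points, and fix four sets with $\pi(T\cup B\cup J)>0$. Their term occurs with probability $\pi(T\cup B\cup J)$, which cancels the same factor in the denominator. Given that it occurs, the $U_j$ for $j\in T$ are independent with densities $f_j$.

Where $f_j>0$, we have $f_j/(f_j\wedge n)\le1+f_j/n$. The set $\{p(u)\le t\}$ is empty if $t<1/(n+1)$. Otherwise, the measure $(1+f_j(u)/n)\,du$ gives it mass at most $\Gamma t+1/n\le3\Gamma t$. By \eqref{eq:layer}, the conditional expectation of $W_T(p_T)/\bar L_T$ is at most $(3\Gamma)^{|T|}\int W_T$. Thus
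\[
\E_\Pi\,\Xi\le\sum_{|T|\le k}\Bigl(\int W_T\Bigr)\sum_{B:\,|T\cup B|\le k}\Bigl(\frac km\Bigr)^{|B|}\sum_{\substack{I\subseteq T\cup B\\ \pi(I)>0}}\ \sum_{J:\,J\cap I=\emptyset}\frac{\pi(I\cup J)}{\pi(I)}.
\]
The sum over $J$ equals $\E_\Pi[2^{|H\setminus I|}\mid I\subseteq H]\le2^k$. There are at most $2^k$ choices of $I$. The sum of $(k/m)^{|B|}$ over $B$ is at most $(1+k/m)^m\le e^k$. Lemma~\ref{lem:iter}, applied with the empty set as base, gives $\sum_{|T|\le k}\int W_T\le k+1\le2^k$. This proves \eqref{eq:Xi}.

\medskip
\noindent\textbf{Step 3: Adding the core increases the weight.} By Lemma~\ref{lem:cal}, $vp_j\le U_j\vee n^{-1}$ whenever $v\le1/(2\Delta)$. Also, $h_j(U_j\vee n^{-1})\ge\bar L_j/2$. Hence $g_j(p_j)\ge\bar L_j/(16\Delta^2)$. The binomial coefficients in \eqref{eq:WPi} are at most $2^k$, so
\begin{equation}\label{eq:Wlower}
W_A(p_A)\ge\lambda\,(32\Delta^2)^{-k}\,\pi(A)\,\bar L_A\qquad\text{for all }A\subseteq H.
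\end{equation}

For Theorem~\ref{thm:core}(a), put $K=K_b$. Given $T\subseteq H$, set
\[
B=\{j\in K\setminus T:L_j>n\},\qquad J=K\setminus(T\cup B),\qquad I=K\setminus J.
\]
Then $\bar L_J=L_J$, and $(nk/m)^{|B|}\ge e^{b|B|}$ by the condition on $n$. For Theorem~\ref{thm:cap}(a), put $K=\bar K_b$ and $B=\emptyset$, and define $J$ and $I$ in the same way. In both cases $I\subseteq T\cup B$ and $T\cup B\cup J=T\cup K$. Comparing $K$ with $I$ in the definition of the core gives $\pi(K)\bar L_J/\pi(I)\ge e^{b|J|}$.

The term of $\Xi$ indexed by these four sets is at most $\Xi$. Therefore
\[
\pi(T\cup K)\,\bar L_T\ge\frac{W_T(p_T)}{(3\Gamma)^k\,\Xi}\Bigl(\frac km\Bigr)^{|B|}\frac{\pi(K)}{\pi(I)}.
\]
Insert this in \eqref{eq:Wlower} with $A=T\cup K$, and use $\bar L_{T\cup K}=\bar L_T\,n^{|B|}\bar L_J$. We obtain
\[
W_{T\cup K}(p_{T\cup K})\ge\frac{\lambda\,e^{b|K\setminus T|}}{(96\Gamma\Delta^2)^k\,\Xi}\,W_T(p_T).
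\]
Since $ce^b\ge e^{b/2}$ and $\omega(T\cup K)\le\omega^*$, every $T\subseteq H$ with $\omega(T)>0$ satisfies
\begin{equation}\label{eq:growth}
\frac b2\,|K\setminus T|\le\log\frac{\omega^*}{\omega(T)}+\log\frac\Xi\lambda+k\log(96\Gamma\Delta^2).
\end{equation}

\noindent\textbf{Step 4: Conclusion.} All three terms on the right of \eqref{eq:growth} are nonnegative. Take $T=\cR_0\cap H$, multiply by $\II(\mathcal E)$ and take expectations. By \eqref{eq:nearmax}, \eqref{eq:entropy}, \eqref{eq:Xi} and Lemma~\ref{lem:cal}, the right side is at most
\[
D+\log(1/\lambda)+k\{\log6+\log(8e)+\log96+\log2+2\}\le D+\log(1/\lambda)+13k.
\]
Adding the contribution of $\mathcal E^c$ gives
\begin{equation}\label{eq:R0}
\E|K\setminus\cR_0|\le\frac{26k+2D+2\log(1/\lambda)}b+4ck.
\end{equation}
Now apply Lemma~\ref{lem:derand} and use $c\le\sqrt{c/\alpha}$. \qed

\subsection{Proof of Theorems \ref{thm:core}(b) and \ref{thm:cap}(b)}

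If $|\cR|>e^{b/2}k$, the false discovery proportion exceeds $1-e^{-b/2}$. Hence $\tau\le\FDR(\cR)+e^{-b/2}\le\FDR(\cR)+1/b$. This event contributes at most $k\tau$ to either bound. We replace $\cR$ by $\emptyset$ on it, and assume from now on that $|\cR|\le e^{b/2}k$.

\medskip
\noindent\textbf{Arbitrary rules.} Put $K=K_{-b}$ and $\hat J=(\cR\cap H)\setminus K$. For disjoint sets $I$ and $J$ with $\pi(I)>0$, define
\[
Y(I,J)=\frac1{\pi(I)}\sum_{H'\supseteq I\cup J}\nu(H')\,L_{H'\setminus I},\qquad q(J)=e^{-k-b|J|/2}\,\II(J\subseteq\cR).
\]
The term $H'=H$ shows that $Y(K,\hat J)>0$ almost surely. Also, $\sum_Jq(J)=e^{-k}(1+e^{-b/2})^{|\cR|}\le1$. We bound $Y(K,\hat J)$ from both sides.

For the upper bound, condition on $\cG$. The likelihood ratios of the inliers are independent with mean one. For fixed $J\subseteq H\setminus K$, group the sets $H'$ according to $B=(H'\cap H)\setminus K$. This gives
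\begin{equation}\label{eq:Yupper}
\E[Y(K,J)\mid\cG]\le\sum_{J\subseteq B\subseteq H\setminus K}\frac{\pi(K\cup B)}{\pi(K)}L_B\le\sum_{J\subseteq B\subseteq H\setminus K}e^{-b|B|}.
\end{equation}
The second inequality compares $K$ with $K\cup B$ in the definition of $K_{-b}$. There are at most $3^k$ pairs $J\subseteq B\subseteq H$. Multiplying by $e^{b|J|}$ and summing over $J$ therefore yields
\begin{equation}\label{eq:first}
\E\bigl[e^{b|\hat J|}\,Y(K,\hat J)\bigr]\le3^k.
\end{equation}

For the lower bound, let $\E_0$ denote expectation when all points are inliers. Under $\Pi$, the outlier set and the data have joint density $\nu(H)L_H$ relative to counting measure and this null law. Bound the term indexed by $(K,\hat J)$ by the sum over all disjoint $I,J\subseteq H$, and sum over $H$ first:
\begin{equation}\label{eq:second}
\begin{aligned}
\E_\Pi\frac{q(\hat J)}{Y(K,\hat J)}
&\le\E_0\sum_{I,J:\,Y(I,J)>0}\frac{q(J)}{Y(I,J)}\sum_{H'\supseteq I\cup J}\nu(H')L_{H'}\\
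&\le\E_0\sum_I\pi(I)L_I\sum_Jq(J)\le\sum_I\pi(I)\le2^k.
\end{aligned}
\end{equation}

Finally, since $\hat J\subseteq\cR$,
\[
\frac b2|\hat J|-k=\log\bigl\{e^{b|\hat J|}\,Y(K,\hat J)\bigr\}+\log\frac{q(\hat J)}{Y(K,\hat J)}.
\]
Apply Jensen's inequality and \eqref{eq:first} to the first term. Apply \eqref{eq:entropy} and \eqref{eq:second} to the second. The result is
\begin{equation}\label{eq:Jbound}
\frac b2\,\E|\hat J|\le k(1+\log6)+D,
\end{equation}
which proves \eqref{eq:converse}.

\medskip
\noindent\textbf{P-value based rules.} Let $\tilde L_j$ be the average of $f_j$ over the interval $[V_{(i-1)},V_{(i)})$ that contains $U_j$. Given the calibration points, this is the likelihood ratio of $p_j$. Since $f_j$ is nonincreasing, $\tilde L_j\le1/V_{(1)}\le n\Delta$.

Repeat the argument with $K=\bar K_{-b}$, and with $\tilde L$ in place of $L$ in the definition of $Y$. After we pass to the sum over all $I$ and $J$, the integrand in \eqref{eq:second} depends on the test points only through their p-values. Thus \eqref{eq:second} holds as before, conditionally on the calibration points.

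Next, let $\Theta=\prod_{j\in H}(1+\tilde L_j/\bar L_j)$, which is $\cG$-measurable. Since $\tilde L_B\le\Theta\bar L_B$ for $B\subseteq H$, the right side of \eqref{eq:Yupper} gains a factor $\Theta$. Hence \eqref{eq:first} holds with $Y/\Theta$ in place of $Y$, and the right side of \eqref{eq:Jbound} gains the term $\E\log\Theta$.

To bound this term, note that $\tilde L_j/\bar L_j\le\tilde L_j/L_j+\Delta$. Under $\Pi$, given $H$ and the calibration points, the ratios $\tilde L_j/L_j$ for $j\in H$ are independent with means at most one. Thus $\E_\Pi[\Theta/(3\Delta)^k]\le1$. By \eqref{eq:entropy} and Lemma~\ref{lem:cal}, $\E\log\Theta\le D+k(1+\log3)$. Altogether,
\[
\frac b2\,\E|\hat J|\le k(2+\log18)+2D\le5k+2D.
\]
This proves Theorem~\ref{thm:cap}(b). \qed

\subsection{Proof of Corollary \ref{cor:risk}}

By Theorem~\ref{thm:core}(b), every rule satisfies $\E|\cR\cap H|/k\le\psi(-b)+\FDR(\cR)+7/b$. This is the lower bound. By Theorems~\ref{thm:valid} and \ref{thm:core}(a), the stated version of SWC has risk at most $1-\psi(b)+26/b+13e^{-b/6}$. The last term is at most $78/(eb)<29/b$. \qed

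\subsection{Proof of Proposition \ref{prop:sharp}}

In both parts, take $P_0$ uniform on $(0,1]$ and $s(x)=x$. Let $f^\epsilon(u)=\epsilon^{-1}\II(u\le\epsilon)$.

\medskip
\noindent\textbf{Part (a).} Choose an integer $r\ge3b$, and put $a=\lfloor r/(3b)\rfloor$ and $k=r+a$. Then $a\ge r/(6b)\ge k/(8b)$. To each $Q\subseteq[r]$ attach its own block $J_Q$ of $a$ further units, with all blocks disjoint. Draw $Q$ uniformly and let $H=Q\cup J_Q$. Take $f_j=f^\epsilon$ on $[r]$ and $f_j=1$ elsewhere, with $r\epsilon\le\min(\eta,1/10)$.

For $A\subseteq H$, we have $\pi(A)=2^{-|A|}$ if $A\subseteq Q$, and $\pi(A)=2^{-r}$ otherwise. The core $K_{-b}$ is therefore $Q$ or $H$. It is $Q$ whenever $ba<(r-|Q|)\log2$. This holds if $|Q|\le r/2$, an event of probability at least $1/2$.

Let $\hat Q=\{j\in[r]:U_j\le\epsilon\}$ and $\cR=\hat Q\cup J_{\hat Q}$. Then $|\cR|\le k$, and $\cR=H$ with probability at least $1-r\epsilon$. Hence $\FDR(\cR)\le\eta$ and $\E|(\cR\cap H)\setminus K_{-b}|\ge(1/2-r\epsilon)a\ge k/(20b)$.

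\medskip
\noindent\textbf{Part (b).} Take $f_j=f^\epsilon$ for all $j$, with $\epsilon e^b<\min_{|A|\le k}\pi(A)$. Then $K_b=H$ almost surely. Put $\rho=k/(2m)$. Consider the law under which all $m+n$ points are inliers with density $1-\rho+\rho f^\epsilon$. Under this law, a valid rule makes a rejection with probability at most $\alpha$.

Replacing the calibration points by uniform ones changes the law of the data by at most $n\rho$ in total variation. The test points already have the law produced by independent labels with outlier probability $\rho$. Conditioning these labels on $|H|\le k$ changes it by at most $\PP\{\operatorname{Bin}(m,\rho)>k\}\le e^{-k/6}$, by Chernoff's bound. The claim follows. \qed

\subsection{Proof of Theorem \ref{thm:complete}}

For each $i\in[N]$ and each integer $k$ with $e^bm/n\le k\le m$, let $\nu_{i,k}$ be a distribution on sets of size $k$. Write $\boldsymbol\nu$ for the whole collection, which ranges over a product of simplices.

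The amplified p-value $e^{-2b}U_j$ of an outlier has the nonincreasing density $e^{2b}f_j^i(e^{2b}u)\,\II(u\le e^{-2b})$. Let $W^{i,k}$ be the weight system \eqref{eq:WPi} for these densities and the prior $\nu_{i,k}$. Let $W(\boldsymbol\nu)$ be the mixture that gives $W^{i,k}$ the coefficient $2^{-k}/N$. The remaining mass goes to the system that vanishes on all nonempty sets.

Let $\cR_0^+(\boldsymbol\nu)$ be the set $\cR_0$ drawn with these weights on the amplified data. For $|H|=k$, define
\[
\phi_{i,k}(\boldsymbol\nu,H)=\E_{i,H}\bigl|(\cR_i\cap H)\setminus\cR_0^+(\boldsymbol\nu)\bigr|-k\,\PP_{i,H}\bigl(|\cR_i|>e^{b/2}k\bigr).
\]
Each $\omega(A)$ is affine in $\boldsymbol\nu$, and $Z\ge1$. By bounded convergence, $\phi_{i,k}$ is continuous in $\boldsymbol\nu$.

Map $\boldsymbol\nu$ to the set of all $\boldsymbol\nu'$ such that each $\nu'_{i,k}$ is supported on the maximizers of $\phi_{i,k}(\boldsymbol\nu,\cdot)$. This correspondence on a compact convex set has nonempty convex values and a closed graph. By the theorem of \citet{Kak}, it has a fixed point $\boldsymbol\nu$. At this point,
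\[
\max_{|H|=k}\phi_{i,k}(\boldsymbol\nu,H)=\sum_H\nu_{i,k}(H)\,\phi_{i,k}(\boldsymbol\nu,H)\qquad\text{for all }(i,k).
\]

The right side is an average under a working model. Amplification multiplies the likelihood ratio of each outlier by $e^{2b}$. The core at level $b$ in the amplified model therefore equals the core $K_{-b}$ in the original model. Moreover,
\[
|(\cR_i\cap H)\setminus\cR_0^+|\le|(\cR_i\cap H)\setminus K_{-b}|+|K_{-b}\setminus\cR_0^+|.
\]
Apply \eqref{eq:converse} to the first term in the original model. Apply \eqref{eq:R0} to the second term in the amplified model, with $\lambda=2^{-k}/N$. In both cases $D=0$. We obtain
\[
\max_{|H|=k}\phi_{i,k}(\boldsymbol\nu,H)\le\frac{(32+2\log2)k+2\log N}b+4ck.
\]
Lemma~\ref{lem:derand}, applied to the amplified data for each fixed $H$, completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:gauss}}

Let $F_\mu(A)=\log\pi(A)+\sum_{j\in A}(\mu^2/2+\mu\xi_j)$, with the same $H$ and $\xi_j$ for all means. Put $\delta(A)=\epsilon\sum_{j\in A}\xi_j$ and $b=\epsilon\mu/4$. Then $\E\osc\delta\le\epsilon k$, and
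\[
F_{\mu+\epsilon}=\bigl(F_\mu+b|\cdot|\bigr)+\delta+t_+|\cdot|,\qquad F_\mu-b|\cdot|=F_{\mu-\epsilon}+\delta+t_-|\cdot|,
\]
where $t_\pm=\epsilon\mu\pm\epsilon^2/2-b\ge\epsilon\mu/4$. Lemma~\ref{lem:compare} gives $\psi(-b)\le\theta(\mu+\epsilon)+4/\mu$ and $\theta(\mu-\epsilon)\le\psi(b)+4/\mu$. Now apply Corollary~\ref{cor:risk}, noting that $55/b+4/\mu\le224/(\epsilon\mu)$. \qed

\subsection{Proof of Theorem \ref{thm:local}}

For $A\subseteq H$, let
\[
F_1(A)=\sum_{j\in A}\log(\pi_jL_j),\qquad\delta(A)=\log\pi(A)-\sum_{j\in A}\log\pi_j.
\]
The set $K_b^1=\{j\in H:\pi_jL_j\ge e^b\}$ maximizes $F_1-b|\cdot|$, and $K_b$ maximizes $F_1+\delta-b|\cdot|$. Since $|H|=k$, we have $\pi(H)=\nu(H)$ and $\E\delta(H)=k\cI$.

Let $G(b)$ be the second of these maxima minus the first. This function is continuous and piecewise linear, with derivative $|K_b^1|-|K_b|$ almost everywhere. It equals $0$ for large $b$ and $\delta(H)$ for large $-b$. It is bounded by $\max|\delta|$, which takes finitely many values. Hence
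\[
k\int_{-t}^t\{\psi(b)-\psi_1(b)\}\,db=\E[G(-t)-G(t)]\longrightarrow k\cI,
\]
which is \eqref{eq:area}.

Next, $\sum_{A\subseteq[m]}\prod_{j\in A}\pi_j=\prod_j(1+\pi_j)\le e^k$. It follows that
\[
\E\sum_{A\subseteq H}e^{-\delta(A)}\le e^k,\qquad\E\sum_{A\subseteq H}e^{\delta(A)-\delta(H)}\le\sum_A\pi(A)\sum_B\prod_{j\in B}\pi_j\le(2e)^k.
\]
By Jensen's inequality, $\E\osc\delta\le k(\cI+2+\log2)\le k(\cI+3)$. Applying Lemma~\ref{lem:compare} in both directions gives \eqref{eq:levy}.

In the Gaussian model,
\[
\psi_1(b)=\frac1k\sum_{j:\pi_j>0}\pi_j\,\Phi\Bigl(\frac\mu2-\frac{\log(1/\pi_j)+b}\mu\Bigr).
\]
Take $b=t=\sqrt{(\cI+3)\mu}$, so that $b\to\infty$, $b=o(\mu)$ and $(\cI+3)/t\to0$. By \eqref{eq:levy}, $\psi(\pm b)=\psi_1(0)+o(1)$. Corollary~\ref{cor:risk} gives $\risk^*=1-\psi_1(0)+o(1)$. Formula \eqref{eq:localrisk} now follows from
\begin{equation}\label{eq:Phi}
\sup_{\Lambda\ge0}\Bigl|\Phi\Bigl(\frac x2-\frac\Lambda x\Bigr)-\Phi\bigl(x-\sqrt{2\Lambda}\bigr)\Bigr|\longrightarrow0\qquad(x\to\infty).
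\end{equation}
To verify \eqref{eq:Phi}, put $y=x-\sqrt{2\Lambda}\le x$. The first argument of $\Phi$ equals $y\{1-y/(2x)\}$. The factor in braces is at least $1/2$, and it tends to $1$ uniformly over bounded $y$. \qed

\subsection{Proof of Theorem \ref{thm:cluster}}

Write $C_i=G_i+\zeta_i$ for the clusters, and put $\Lambda=\log(m/k)$. For $A\subseteq H$, let $N(A)$ be the number of clusters that meet $A$, and let $\delta(A)=\log\pi(A)+\Lambda N(A)$. We first show that
\begin{equation}\label{eq:oscC}
\E\osc\delta\le(2+d\log4)\,k.
\end{equation}

Fix $I\subseteq[r]$ and points $a_i\in G_i$ for $i\in I$. The points $a_i+\zeta_i$ are independent and uniform. They all fall in an independent copy of $H$ with probability at most $(k/m)^{|I|}$. In other words, $\E\,\pi(\{a_i+\zeta_i:i\in I\})\le e^{-\Lambda|I|}$. Each $A\subseteq H$ contains such a set with $|I|=N(A)$, and $\pi$ decreases under inclusion. Hence
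\[
\E e^{\max\delta}\le\prod_i(1+|G_i|)\le e^k.
\]

In the other direction, let $A'$ be the union of the clusters that meet $A$. Then $\pi(A)\ge\pi(A')$, and the number $\kappa(A')$ of connected components of $A'$ is at most $N(A)$. A set of size at most $k$ with $t$ components is determined by one root in each component and at most $2dk$ binary answers in a breadth-first search. Therefore
\[
\E e^{-\min\delta}\le\E\sum_{A'\subseteq H}\frac{e^{-\Lambda\kappa(A')}}{\pi(A')}\le\sum_{|A'|\le k}e^{-\Lambda\kappa(A')}\le4^{dk}\sum_t\binom mt\Bigl(\frac km\Bigr)^t\le4^{dk}e^k.
\]
Jensen's inequality gives \eqref{eq:oscC}.

Let $\tilde K_t$ maximize $\sum_{j\in A}(\log L_j-t)-\Lambda N(A)$ over $A\subseteq H$. By Lemma~\ref{lem:compare} and \eqref{eq:oscC},
\begin{equation}\label{eq:tilde}
\E|K_b|\ge\E|\tilde K_{2b}|-O(k/b),\qquad\E|K_{-b}|\le\E|\tilde K_{-2b}|+O(k/b).
\end{equation}
The same holds for the capped cores if $L_j$ is replaced by $\bar L_j$ in the definition of $\tilde K_t$.

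Call a cluster \emph{isolated} if it is disjoint from all the others. Each cluster is isolated with probability at least $1-\ell k/m\to1$, so the remaining clusters contain $o(k)$ units on average. The maximization that defines $\tilde K_t$ can be carried out separately on each isolated cluster. Finally, there are $e^{O(k)}$ lists of shapes. Thus $W^{\rm cl}\ge\lambda W^\Pi$ with $\log(1/\lambda)=O(k)$. We tune SWC by $c=e^{-b/2}$ and $\alpha=e^{-b/6}$, with $b$ as specified below.

\medskip
\noindent\textbf{Part (a).} Let $b\to\infty$ with $b=o(\mu)$, and take $t=\pm2b$. With probability tending to one, uniformly in $i$, the cluster $C_i$ is isolated and all its members have $\log L_j>2b$. On this event, apart from ties of probability zero, $\tilde K_t$ contains all of $C_i$ if $\sum_{j\in C_i}(\log L_j-t)>\Lambda$, and none of it otherwise.

With $x_i=\mu\sqrt{|G_i|}$, the last inequality has probability
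\[
\Phi\Bigl(\frac{x_i}2-\frac{\Lambda+t|G_i|}{x_i}\Bigr)=\Phi\bigl(x_i-\sqrt{2\Lambda}\bigr)+o(1),
\]
by \eqref{eq:Phi}. Summing over the clusters and using \eqref{eq:tilde} and Corollary~\ref{cor:risk} gives the formula for $\risk^*$. If $nk/m\to\infty$, we may also require $b\le\log(nk/m)$. Theorems~\ref{thm:valid} and \ref{thm:core}(a) then bound the risk of SWC by $1-\psi(b)+O(1/b)\le\risk^*+o(1)$.

\medskip
\noindent\textbf{Part (b).} Use the capped likelihood ratios, and take $b=\frac14|\log n-\Lambda/\ell|\to\infty$.

If $n/(m/k)^{1/\ell}\to\infty$, then eventually $\ell(\log n-2b)>\Lambda$. So $\tilde K_{2b}$ contains every isolated cluster on which $\bar L_j=n$ throughout. By \eqref{eq:tilde}, $\E|\bar K_b|/k\to1$. Theorems~\ref{thm:valid} and \ref{thm:cap}(a) show that SWC has risk $o(1)$.

If $n/(m/k)^{1/\ell}\to0$, then eventually $\ell(\log n+2b)<\Lambda$. So $\tilde K_{-2b}$ meets no isolated cluster, and $\E|\bar K_{-b}|/k\to0$ by \eqref{eq:tilde}. Theorem~\ref{thm:cap}(b) gives $\E|\cR\cap H|/k\le\FDR(\cR)+o(1)$ for every p-value based rule, as claimed. \qed

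\end{document}
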